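# Supervisor Localization under Partial Observation Is Hard Even When Three States Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor localization distributes the action of a monolithic supervisor among local controllers, one for each controllable event. Under partial observation the known procedure passes through an exponential subset construction, although the controllers it returns are often tiny. We ask whether small local controllers, when they exist, make localization easy. The plant and an $n$-state controllable and observable behavior are given as explicit generators, and the event set is part of the input. We prove that, for a constant $c>0$, it is NP-hard to tell whether an event has a local controller with three states or needs more than $2^{n^{c/\log\log n}}$ states. The lower bound persists if the event may be governed by any number of controllers in conjunction. Three is the exact threshold: if two states suffice, a local controller with at most $2|\Sigma_o|+2$ states, where $\Sigma_o$ is the set of observable events, is computable in polynomial time. We also show that deciding whether $k$ states suffice is NEXPTIME-complete for $k$ in binary, and that telling $2^{n^{\varepsilon}}$ states from $2^{n^{1-\varepsilon}}$ is PSPACE-hard for every fixed $0<\varepsilon<1/2$.

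## I. Introduction

Cai and Wonham [1] introduced *supervisor localization* as a top-down method for the distributed control of discrete-event systems (DES). Zhang, Cai and Wonham [2] extended it to partial observation. They compute a controlled behavior using relative observability [3], form its uncertainty sets, and merge these sets into the states of local controllers. The algorithm is exponential in the state size $n$ of the controlled behavior. Its output can nevertheless be very small: in their study of automated guided vehicles, every local controller has between two and six states.

Some partially observed systems need exponentially large supervisors [4], so no algorithm is fast on all inputs. Localization, however, is intended for systems whose local control logic is simple. The relevant question is therefore whether it can be made efficient *whenever small local controllers exist*. One would not insist on finding the smallest ones. Any correct controllers would do.

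In this paper we answer the question negatively, unless P = NP. The plant and the controlled behavior are explicit generators over an event set that is part of the input. Let $\lambda_\alpha$ be the least state size of a local controller for the event $\alpha$. Our results are the following.

1. It is NP-hard to distinguish $\lambda_\alpha\le3$ from $\lambda_\alpha>2^{n^{c/\log\log n}}$, for a constant $c>0$ (Theorem 1). This is the main result. It also covers several controllers acting in conjunction on one event, as in the heterarchical architecture of [2].
2. If $\lambda_\alpha\le2$, a local controller of size linear in the number of observable events can be computed in polynomial time (Theorem 2).
3. Deciding $\lambda_\alpha\le k$ is NEXPTIME-complete for $k$ in binary (Theorem 3).
4. For every fixed $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish $\lambda_\alpha\le2^{n^\varepsilon}$ from $\lambda_\alpha\ge2^{n^{1-\varepsilon}}$ (Theorem 4). The subset construction always gives $\lambda_\alpha\le 2^n$.

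Su and Wonham [5] proved that finding a minimum-state supervisor is NP-hard, and Su [6] extended their theory of control covers to partial observation. Finding a smallest automaton that separates two deterministic automata is also NP-hard [7], and strong inapproximability results hold already for finite samples [8], [9]. With deterministic inputs, however, the input itself supplies a solution of polynomial size. The gap in Theorem 1 is larger than every polynomial in the input size, so it is hard to produce any solution at all.

For a single nondeterministic automaton, the size of an equivalent deterministic one is PSPACE-hard to approximate [10]. Zhang and Shell [11] prove PSPACE-hardness for minimizing nondeterministic filters. These results rest on universality problems, in which even checking a one-state candidate is hard. They do not transfer to localization, where a candidate controller is checked in polynomial time. Zhang and Shell ask whether deciding the size of a smallest deterministic filter is in PSPACE. Our proof of Theorem 3 shows that this problem is NEXPTIME-hard when the bound is in binary.

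The form of Theorem 1 is modeled on the theorem of Atserias and Müller that short resolution proofs are hard to find [12]. Our proof relates controller memory to cuts in an edge-labeled graph, by iterating the standard pigeonhole argument for the index function. Such cuts were used for sensor selection in [13]. We also need a gap for monotone formulas, of a kind usually derived from probabilistically checkable proofs [14], [15]. We prove it directly, borrowing the use of short lists of answers from [16], recursion of depth $O(\log\log n)$ from [17], and blockwise hashing from [18].

Section II formulates the problem. Section III proves the main result, Section IV gives the algorithm for the two-state case, and Section V treats large local controllers. Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Local Controllers under Partial Observation

The plant is a deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$, with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. Let $\Sigma_c$ and $\Sigma_o$ be the controllable and observable events, and let $P:\Sigma^*\to\Sigma_o^*$ be the natural projection. The controlled behavior is a nonblocking generator $\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$ whose marked language is a controllable and observable [19] sublanguage of $L_m(\mathbf G)$. An *instance* is a triple $(\mathbf G,\mathbf{SUP},\alpha)$ with $\alpha\in\Sigma_c$. We put $n=|X|$. Logarithms are to base 2.

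Consider a generator $\mathbf{LOC}$ over an event set $\Sigma_\alpha$ with $\{\alpha\}\subseteq\Sigma_\alpha\subseteq\Sigma_o\cup\{\alpha\}$. If $\alpha$ is unobservable, it may label only selfloops. Let $P_\alpha$ be the projection onto $\Sigma_\alpha^*$. We call $\mathbf{LOC}$ *admissible* if $P_\alpha L(\mathbf{SUP})\subseteq L(\mathbf{LOC})$. It *disables* $\alpha$ after $s$ if $P_\alpha(s)\alpha\notin L(\mathbf{LOC})$.

**Definition 1.** A *conjunctive implementation* for $\alpha$ is a finite set of admissible generators such that, whenever $s\in L(\mathbf{SUP})$ and $s\alpha\in L(\mathbf G)\setminus L(\mathbf{SUP})$, at least one of them disables $\alpha$ after $s$. A *local controller* for $\alpha$ is a generator that forms such a set by itself. The least state size of a local controller is $\lambda_\alpha$.

These are the requirements that [2] places on the closed behavior of a local controller. We count only the memory needed for control, not for marking. All hard instances below satisfy $L_m(\mathbf{SUP})=L(\mathbf{SUP})\cap L_m(\mathbf G)$, so for them one may mark every controller state.

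### B. Formulation as a Separation Problem

The observations after which $\alpha$ must be enabled, or disabled, are

$$E_\alpha=P\{s\mid s\alpha\in L(\mathbf{SUP})\},\qquad D_\alpha=P\{s\in L(\mathbf{SUP})\mid s\alpha\in L(\mathbf G)\setminus L(\mathbf{SUP})\}.$$

They are disjoint by observability. By a DFA we mean a complete deterministic finite automaton. A *separator* of a pair of languages is a DFA that accepts every string of the first and rejects every string of the second.

**Lemma 1.** *Each admissible generator yields a DFA over $\Sigma_o$, with the same states, that accepts all of $E_\alpha$ and, for $s\in L(\mathbf{SUP})$, rejects $P(s)$ exactly when the generator disables $\alpha$ after $s$. Moreover, $\lambda_\alpha$ is the least size of a separator of $(E_\alpha,D_\alpha)$, and $\lambda_\alpha\le2^n$.*

*Proof.* Let a state be accepting when $\alpha$ is defined there. Erase unobservable selfloops, and add a selfloop for each missing observable transition. By admissibility, for $s\in L(\mathbf{SUP})$ the DFA after $P(s)$ is in the same state as the generator after $P_\alpha(s)$. This proves the first claim, and shows that local controllers yield separators.

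Conversely, take a separator. If $\alpha$ is observable, delete the $\alpha$-transitions leaving rejecting states. Otherwise add $\alpha$-selfloops at accepting states. Induction on $s\in L(\mathbf{SUP})$ shows that the result is admissible, and it disables $\alpha$ where required.

Finally, the subset construction on $\mathbf{SUP}$ gives a DFA for $E_\alpha$ with at most $2^n$ states. $\square$

A *decision automaton* is a nondeterministic automaton with state set $Z$, alphabet $\Gamma$, a nonempty set $Z_0$ of initial states, and two sets $Z_E,Z_D$ of final states. We require the languages $L_E$ and $L_D$ accepted at these two sets to be disjoint.

**Lemma 2.** *From a decision automaton one can construct in polynomial time an instance with*

$$\Sigma_c=\{\alpha\},\quad \Sigma_o=\Gamma\cup\{\alpha\},\quad E_\alpha=L_E,\quad D_\alpha=L_D,\quad |Z_0|\le n\le|Z|(|\Gamma|+1)+4 .$$

*The behavior $\mathbf{SUP}$ is normal. It is the only nonblocking controlled behavior of $\mathbf G$ that avoids a designated illegal state.*

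*Proof.* The plant has the states $Z\cup(Z\times\Gamma)\cup\{x_0,x_E,x_D,x_{\rm ok},x_{\rm bad}\}$. It starts at $x_0$, and every state except $x_E$ is marked. The event $\gamma\in\Gamma$ leads from $z$ to $(z,\gamma)$. Distinct unobservable events lead

- from $x_0$ to each state of $Z_0$;
- from $(z,\gamma)$ to each $\gamma$-successor of $z$;
- from each state of $Z_E$ to $x_E$, and from each state of $Z_D$ to $x_D$.

The event $\alpha$ leads from $x_E$ to $x_{\rm ok}$ and from $x_D$ to $x_{\rm bad}$. Let $\mathbf G$ be the reachable part, and obtain $\mathbf{SUP}$ by deleting $x_{\rm bad}$.

Both generators are nonblocking, and $\mathbf{SUP}$ is controllable. A string entering $x_{\rm bad}$ has its projection in $L_D\alpha$. No string of $\mathbf{SUP}$ has such a projection, since $L_E\cap L_D=\emptyset$. Hence the behavior is normal, and therefore relatively observable and observable.

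A supervisor can disable only $\alpha$. It must do so at $x_D$ to avoid $x_{\rm bad}$, and must not do so at $x_E$ to avoid blocking. $\square$

Thus the lower bounds below do not depend on the synthesis method. Every method that returns a safe and nonblocking behavior returns the same $\mathbf{SUP}$.

## III. Hardness of Localization with Three-State Controllers

### A. Width of a Monotone Formula

A *query* $v$ has a finite set of possible answers. An *atom* $[v=a]$ is a Boolean variable associated with a query and one of its answers. A *monotone formula* is built from atoms by $\wedge$ and $\vee$. A set $\Lambda$ of atoms *satisfies* it if the formula is true when exactly the atoms of $\Lambda$ are true.

**Definition 2.** The *width* of $\Lambda$ is the largest number of its atoms that belong to one query. The width $\operatorname{wd}(\Phi)$ of a monotone formula is the least width of a set satisfying it.

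**Lemma 3.** *Let $\psi$ be a 3-CNF formula with at most $m$ variables and $m$ clauses, where $m$ is sufficiently large, and put $\kappa=2^{\lfloor\log m/\log\log m\rfloor}$. In time polynomial in $m$ one can construct a monotone formula $\Phi$ such that $\operatorname{wd}(\Phi)=1$ if $\psi$ is satisfiable, and $\operatorname{wd}(\Phi)>\kappa$ otherwise.*

The proof is deferred until after Theorem 1. We first show that width corresponds to the number of memory bits of a controller.

### B. From Formulas to Control Problems

Represent $\Phi$ by a directed multigraph $H$ with a source and a distinct sink. An atom is a single edge labeled by that atom. A disjunction is a series composition, and a conjunction is a parallel composition. By induction on $\Phi$,

$$\Lambda\text{ satisfies }\Phi\iff\text{every source–sink path of }H\text{ has a label in }\Lambda.\tag{1}$$

For each atom $\ell$ of $\Phi$, introduce two *write* events $w(\ell,0)$, $w(\ell,1)$ and one *read* event $r(\ell)$. Let $W_\ell$ be the set of write events of the other atoms that belong to the same query as $\ell$. A *round of type $(\ell,\beta)$* is a string in

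$$W_\ell^*\;w(\ell,\beta)\;W_\ell^*\;r(\ell).$$

So a round writes bits to atoms of one query, and only afterwards reveals which atom matters.

A sequence of rounds *reaches* a vertex $g$ if it has a subsequence of rounds of types $(\ell_1,1),\dots,(\ell_j,1)$, where $\ell_1,\dots,\ell_j$ label a path from the source to $g$. Define

$$\begin{aligned}L_E&=\{\text{sequences of rounds that reach the sink}\},\\ L_D&=\{\text{sequences of rounds, possibly empty, all of whose types have bit }0\}.\end{aligned}$$

The division of a string into rounds is unique, as is the type of each round. Hence these languages are disjoint.

Both are accepted by nondeterministic automata of polynomial size. Such an automaton guesses the type of a round at its start and then verifies the guess. For $L_E$ it also stores a vertex of $H$. After a round of type $(\ell,1)$ it may cross an edge labeled $\ell$, and after any round it may stay. The union of the two automata is a decision automaton.

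**Lemma 4.** *Let $\omega=\operatorname{wd}(\Phi)$.*

*(i) The pair $(L_E,L_D)$ has a separator with $2^\omega+1$ states.*

*(ii) Suppose that each of the DFAs $\mathbf A_1,\dots,\mathbf A_t$ accepts all of $L_E$, and that every string of $L_D$ is rejected by one of them. Then some $\mathbf A_i$ has at least $2^\omega$ states.*

*Proof.* (i) Let $\Lambda$ satisfy $\Phi$ and have width $\omega$. Within each query, number the atoms of $\Lambda$ by distinct integers from $1$ to $\omega$. The separator stores $\omega$ bits. It has one further state $\top$, which is absorbing and is the only accepting state.

If $\ell\in\Lambda$ has number $i$, then $w(\ell,\beta)$ sets bit $i$ to $\beta$, and $r(\ell)$ leads to $\top$ when bit $i$ is 1. All other transitions are selfloops.

A round of type $(\ell,\beta)$ that starts outside $\top$ ends in $\top$ exactly when $\ell\in\Lambda$ and $\beta=1$. Thus $L_D$ is rejected, and $L_E$ is accepted by (1).

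(ii) We first prove the following claim. *If a DFA with transition function $\eta$ has fewer than $2^\omega$ states, then for each state $y$ there are $u\in L_D$ and $u'\in L_E$ with $\eta(y,u)=\eta(y,u')$.*

We maintain a string $u\in L_D$ and a vertex set $S$ containing the source. For each $g\in S$ we also maintain a sequence of rounds $u_g$ such that

$$u_g\text{ reaches }g\quad\text{and}\quad\eta(y,u_g)=\eta(y,u).\tag{2}$$

Initially $S$ contains only the source, and both strings are empty.

Suppose the sink is not in $S$. By (1), the labels of the edges leaving $S$ satisfy $\Phi$. They therefore include $\omega$ distinct atoms $\ell_1,\dots,\ell_\omega$ of one query. For $b\in\{0,1\}^\omega$ put

$$w_b=w(\ell_1,b_1)\cdots w(\ell_\omega,b_\omega).$$

Two distinct vectors $b,b'$ satisfy $\eta(y,uw_b)=\eta(y,uw_{b'})$. Exchanging them if necessary, choose $i$ with $b_i=0$ and $b'_i=1$. Take an edge labeled $\ell_i$ from some $g\in S$ to some $g'\notin S$.

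Set $u_{g'}=u_g\,w_{b'}\,r(\ell_i)$. Then append the round $w_b\,r(\ell_i)$ to $u$ and to the strings of all old vertices. The new $u$ lies in $L_D$, and (2) holds on $S\cup\{g'\}$. Eventually the sink enters $S$, which proves the claim.

Now suppose that every $\mathbf A_i$ has fewer than $2^\omega$ states. For $i=1,\dots,t$ in turn, apply the claim to $\mathbf A_i$ at the state it reaches after $u_1\cdots u_{i-1}$. This gives $u_i\in L_D$ and $u_i'\in L_E$.

The string $u=u_1\cdots u_t$ lies in $L_D$. Replacing $u_i$ by $u_i'$ gives a string of $L_E$ that takes $\mathbf A_i$ to the same state as $u$ does. So every $\mathbf A_i$ accepts $u$, a contradiction. $\square$

For example, let $\Phi=[v=1]\wedge\dots\wedge[v=\omega]$. Then $H$ has $\omega$ parallel edges, and a controller must store all $\omega$ bits written in a round. The formula $\Phi\vee[v'=1]$ puts one more edge in series. Now the controller may ignore the query $v$, and three states suffice.

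### C. Main Result

**Theorem 1.** *There is a constant $c>0$ for which it is NP-hard to distinguish the following two cases, even for instances with one controllable event and a normal controlled behavior:*

*(i) $\alpha$ has a local controller with at most three states;*

*(ii) every conjunctive implementation for $\alpha$ contains a generator with more than $2^{n^{c/\log\log n}}$ states.*

*Proof.* Given $\psi$, construct $\Phi$ by Lemma 3, then the decision automaton of Section III-B, and then an instance by Lemma 2. This takes polynomial time, so $n\le m^C$ for a constant $C\ge1$.

If $\psi$ is satisfiable, Lemmas 4(i) and 1 give $\lambda_\alpha\le3$.

Otherwise, Lemmas 1 and 4(ii) show that every conjunctive implementation contains a generator with more than $2^\kappa$ states. Since $\lambda_\alpha\le2^n$, we have $\kappa<n\le m^C$. The function $\log n/\log\log n$ is eventually increasing. Hence, for $c=1/(2C)$ and large $m$,

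$$n^{c/\log\log n}\le m^{1/(2\log\log m)}\le\kappa.\qquad\square$$

**Corollary 1.** *Unless P = NP, no algorithm that outputs an explicit conjunctive implementation for every instance runs in polynomial time on all instances with $\lambda_\alpha\le3$.*

*Proof.* Run the algorithm on the instance constructed from $\psi$, and stop it at the supposed polynomial bound. If $\psi$ is satisfiable, it finishes. Otherwise it cannot finish, because its output has more than $2^\kappa$ states, which exceeds every polynomial in $m$. $\square$

In particular, unless P = NP, localization cannot be done in time $f(\lambda_\alpha)N^{g(\lambda_\alpha)}$ for any functions $f,g$, where $N$ is the input size. The observable event set has to grow in these statements: over a fixed one, all three-state controllers can be tried.

It remains to prove Lemma 3. The idea is that hashing each block of a long vector gives a much shorter vector. If every block has few candidate values, the short vector determines the long one.

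*Proof of Lemma 3.* We temporarily allow the constants 0 and 1 in formulas.

*Step 1: Queries and hash functions.* Let $\mathbb F$ be the field with $\kappa$ elements. A query is an $\mathbb F$-linear map $v:\mathbb F^m\to\mathbb F^k$, with answer set $\mathbb F^k$. Equal maps are the same query. For $x\in\mathbb F^m$, the set $\Lambda_x$ of all atoms $[v=v(x)]$ has width one.

For $\mu\ge2$, let $\mathbb K_\mu$ be the smallest extension field of $\mathbb F$ with at least $(\kappa\mu)^3$ elements. Identify it with $\mathbb F^{k_\mu}$ by a fixed basis. Then

$$|\mathbb K_\mu|\le(\kappa\mu)^4,\qquad3\le k_\mu\le4+3\log\mu.$$

For $p\in\mathbb K_\mu$ and a vector $y$ over $\mathbb F$, put $h_p(y)=\sum_jy_jp^{j-1}$. This map is $\mathbb F$-linear. Two distinct vectors of the same length $l$ collide for fewer than $l$ keys $p$. Consequently:

> $(*)$ On any set of at most $\kappa+1$ vectors of length $l$, the map $h_p$ is injective for all but fewer than $\kappa^2l$ keys.

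*Step 2: The inductive statement.* A *$\mu$-system* $\mathcal S$ consists of a linear map $z:\mathbb F^m\to\mathbb F^l$ with $l\le\mu$, and at most $(\kappa\mu)^5$ *checks*. A check is a pair $(f,\varphi)$. Here $f:\mathbb F^l\to\mathbb F^k$ is linear with $k\le k_\mu$, and for each $b\in\mathbb F^k$ the formula $\varphi(b)$ is 0, 1, or the atom $[f\circ z=b]$.

A vector $w\in\mathbb F^l$ is a *$\Lambda$-solution* if $\Lambda$ satisfies $\varphi(f(w))$ for every check. It need not lie in the image of $z$. We construct a formula $\Phi(\mathcal S)$ with two properties:

- (a) If $z(x)$ is a $\Lambda_x$-solution, then $\Lambda_x$ satisfies $\Phi(\mathcal S)$.
- (b) If $\Lambda$ has width at most $\kappa$ and satisfies $\Phi(\mathcal S)$, then $\mathcal S$ has a $\Lambda$-solution.

Put $d=\lceil\sqrt\mu\rceil$ and $\nu=\lceil\mu^{2/3}\rceil$. Fix an absolute constant $\mu_0\ge9$ such that $d(2k_\mu+1)\le\nu\le\mu^{3/4}$ for all $\mu>\mu_0$. For $\mu\le\mu_0$, both properties hold for

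$$\Phi(\mathcal S)=\bigvee_{w\in\mathbb F^l}\ \bigwedge_{(f,\varphi)}\varphi(f(w)).$$

*Step 3: Recursion.* Let $\mu>\mu_0$. Divide the $l$ coordinates into at most $d$ blocks of length at most $d$, and let $\pi_i$ project onto block $i$. Every linear $f$ decomposes as $f(w)=\sum_if_i(\pi_iw)$. Define the linear maps

$$\rho_p(w)=\big(h_p(\pi_iw)\big)_i,\qquad\tau_f(w)=\big(f_i(\pi_iw)\big)_i.$$

Their values are vectors over $\mathbb F$ of length at most $dk_\mu$.

Take $p,p',p'',a,a'\in\mathbb K_\mu$, a check $(f,\varphi)$, a vector $b$ in the codomain of $f$, and a block $i$. These data define a system $\mathcal S'$ with the map $(\rho_p\circ z,\ \tau_f\circ z,\ \pi_i\circ z)$. Write its unknown vector as $(R,T,y)$. It has two groups of checks.

The first group expresses

$$h_{p'}(R)=a,\quad h_{p''}(T)=a',\quad R_i=h_p(y),\quad T_i=f_i(y),\quad\sum_jT_j=b,\tag{3}$$

using at most $5k_\mu$ scalar checks whose formulas are constants.

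The second group has one check for each $u\in\mathbb K_\nu$ and each of the three components $R,T,y$. This check applies $h_u$ to the component, and its formulas are the corresponding atoms.

The unknown vector has length at most $\nu$, and there are at most $5k_\mu+3(\kappa\nu)^4\le(\kappa\nu)^5$ checks. So $\mathcal S'$ is a $\nu$-system. Define

$$\Phi(\mathcal S)=\bigwedge_{p,p'}\ \bigvee_a\ \bigwedge_{(f,\varphi)}\ \bigwedge_{p''}\ \bigvee_{a',b}\Big(\varphi(b)\wedge\bigwedge_i\Phi(\mathcal S')\Big).\tag{4}$$

For (a), let $w=z(x)$ and choose $a=h_{p'}(\rho_pw)$, $a'=h_{p''}(\tau_fw)$ and $b=f(w)$. Then $\Lambda_x$ satisfies $\varphi(b)$. For each $i$, the vector $(\rho_pw,\tau_fw,\pi_iw)$ is a $\Lambda_x$-solution of $\mathcal S'$, so the induction hypothesis applies.

*Step 4: Proof of (b).* We may assume that there is at least one check. For a linear map $g:\mathbb F^m\to\mathbb F^j$ with $j\le\nu$, let

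$$Y(g)=\{y\in\mathbb F^j\mid[h_u\circ g=h_u(y)]\in\Lambda\text{ for all }u\in\mathbb K_\nu\}.$$

We have $|Y(g)|\le\kappa$. Otherwise, by $(*)$, some $h_u$ would be injective on $\kappa+1$ members, and $\Lambda$ would contain $\kappa+1$ atoms of the query $h_u\circ g$.

Using $(*)$ and $\kappa^2d^2<|\mathbb K_\mu|$, choose $p$ so that $h_p$ is injective on every $Y(\pi_i\circ z)$. Next choose $p'$ so that $h_{p'}$ is injective on $Y(\rho_p\circ z)$. Formula (4) supplies a value $a$.

For each check $(f,\varphi)$, choose $p''$ so that $h_{p''}$ is injective on $Y(\tau_f\circ z)$. Formula (4) supplies $a'$ and $b$, with $\varphi(b)$ true. By induction, for every block $i$ there is a triple satisfying (3) with

$$R\in Y(\rho_p\circ z),\qquad T\in Y(\tau_f\circ z),\qquad y\in Y(\pi_i\circ z).$$

The first equation of (3) shows that $R$ is the same for all checks and blocks. The third then shows that $y$ depends only on $i$. Let $w$ be the vector with these blocks.

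For a fixed check, the second equation shows that $T$ is the same for all blocks. The last two equations now give

$$f(w)=\sum_if_i(\pi_iw)=\sum_iT_i=b.$$

Thus $w$ is a $\Lambda$-solution.

*Step 5: Size and conclusion.* Start with $\mu=m$, the identity map $z$, and one check for each clause of $\psi$. Its map $f$ extracts the variables of the clause. Its formula $\varphi(b)$ is 1 if $b$ is a 0/1 vector satisfying the clause, and 0 otherwise. Properties (a) and (b) give the stated widths.

Each level of (4) multiplies the size by $(\kappa\mu)^{O(1)}$, and the base formulas have size $\kappa^{O(1)}$. There are $O(\log\log m)$ levels, and the product of their parameters $\mu$ is at most $m^4$. The total size is therefore

$$m^{O(1)}\kappa^{O(\log\log m)}=m^{O(1)}.$$

All fields have polynomial size and can be constructed by exhaustive search. Each query is a matrix of polynomial size. So the construction takes polynomial time.

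Finally, eliminate constants by Boolean simplification. If the whole formula becomes constant, (a) and (b) tell us whether $\psi$ is satisfiable. In that case output a single atom if it is, and a conjunction of $\kappa+1$ atoms of one query if it is not. $\square$

## IV. Localization Algorithm for the Two-State Case

On two states, every event acts either as a reset or as a permutation. We use this to find a controller without the subset construction.

Let $Z$ be the set of reachable states of $\mathbf{SUP}\,\|\,\mathbf G$. Let $Z_E$ contain the states where $\mathbf{SUP}$ allows $\alpha$, and $Z_D$ those where $\mathbf G$ allows $\alpha$ but $\mathbf{SUP}$ does not. For $T\subseteq Z$, write $T\cdot w$ for the states reached from $T$ by strings with projection $w$.

Let $T_\epsilon$ contain the states reached from the initial state by strings with empty projection. For $\sigma\in\Sigma_o$, let $T_\sigma$ contain those reached by strings whose projection ends in $\sigma$. All these sets are closed under unobservable transitions and are computable in polynomial time.

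**Definition 3.** Let $\Pi\subseteq\Sigma_o$, and let $T$ be one of these sets. We call $T$ *$\Pi$-affine* if there are a bit $b$ and a homomorphism $\theta:\Pi^*\to\mathbb Z_2$ such that, for all $w\in\Pi^*$,

$$T\cdot w\cap Z_E\ne\emptyset\ \Rightarrow\ b+\theta(w)=1,\qquad T\cdot w\cap Z_D\ne\emptyset\ \Rightarrow\ b+\theta(w)=0.$$

This property can be tested, and $(b,\theta)$ found, by Gaussian elimination. Draw an edge $z\xrightarrow{\gamma}z'$ when $\gamma\in\Pi$ and $z'\in\{z\}\cdot\gamma$. Keep only the states that lie on a path from $T$ to $Z_E\cup Z_D$. Give each an unknown bit $b_z$, and impose

$$b_z=b\text{ on }T,\qquad b_{z'}=b_z+\theta(\gamma)\text{ on edges},\qquad b_z=1\text{ on }Z_E,\qquad b_z=0\text{ on }Z_D.$$

Any solution satisfies Definition 3. Conversely, given $(b,\theta)$, set $b_z=b+\theta(w)$ for any $w\in\Pi^*$ leading from $T$ to $z$. A fixed continuation from $z$ to $Z_E\cup Z_D$ shows that this value does not depend on $w$.

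The algorithm is as follows.

1. Start with $\Pi=\emptyset$.
2. While there is $\sigma\in\Sigma_o\setminus\Pi$ such that $T_\sigma$ is not $\Pi$-affine, add $\sigma$ to $\Pi$.
3. If $T_\epsilon$ is not $\Pi$-affine, report $\lambda_\alpha>2$ and stop.
4. Compute a witness $(b_\sigma,\theta_\sigma)$ for each $\sigma\in\{\epsilon\}\cup(\Sigma_o\setminus\Pi)$. Form a DFA whose states are the pairs $(\sigma,\beta)$ with $\beta\in\{0,1\}$. It starts at $(\epsilon,b_\epsilon)$ and accepts when $\beta=1$. An event $\gamma\in\Pi$ adds $\theta_\sigma(\gamma)$ to $\beta$. An event $\gamma\notin\Pi$ leads to $(\gamma,b_\gamma)$. Convert this DFA as in Lemma 1.

**Theorem 2.** *The algorithm runs in polynomial time. It either correctly reports $\lambda_\alpha>2$ or returns a local controller for $\alpha$ with at most $2|\Sigma_o|+2$ states.*

*Proof.* The loop adds at most $|\Sigma_o|$ events, which gives the time bound.

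Suppose Step 4 is reached. Given an observation, let $\sigma$ be its last event outside $\Pi$, or $\epsilon$ if there is none. Let $w\in\Pi^*$ be the remaining suffix. Every state consistent with the observation lies in $T_\sigma\cdot w$, and the DFA holds the bit $b_\sigma+\theta_\sigma(w)$. By Definition 3 the DFA is a separator.

Now suppose $\lambda_\alpha\le2$. Fix a separator with accepting state 1 and rejecting state 0. A separator with constant output can also be put in this form, by adding an unreachable state. We show that every event added to $\Pi$ permutes the two states.

Assume this for the current $\Pi$. Each $\gamma\in\Pi$ then adds some bit $\theta(\gamma)$ to the state. An event $\sigma$ that is not a permutation sends both states to one state $b$. If $w\in\Pi^*$ and $T_\sigma\cdot w$ meets $Z_E$, then some string $w'\sigma w$ lies in $E_\alpha$, and so $b+\theta(w)=1$. The same argument applies to $Z_D$. Hence $T_\sigma$ is $\Pi$-affine, and $\sigma$ is not added.

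Taking $b$ to be the initial state of the separator shows that $T_\epsilon$ is $\Pi$-affine at the end. So Step 4 is reached. $\square$

For example, suppose that the plant allows all strings over $\{a,e,\alpha\}$ and that $\alpha$ is unobservable. Let $\mathbf{SUP}$ allow $\alpha$ exactly when the number of $a$'s since the last $e$, or since the start, is odd. The algorithm adds $a$ to $\Pi$ and keeps $e$ as a reset.

## V. Complexity of Localization with Large Controllers

### A. Exact Minimization

One can minimize a local controller by forming the uncertainty sets and then searching for a smallest control cover [2], [6]. This is an NP search over an exponentially large object. The next theorem gives a matching lower bound.

**Theorem 3.** *Given an instance and an integer $k$ in binary, deciding whether $\lambda_\alpha\le k$ is NEXPTIME-complete.*

*Proof.* For membership, guess a DFA with at most $\min(k,2^n)$ states. Check that it is a separator by reachability in its product with $\mathbf{SUP}\,\|\,\mathbf G$.

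For hardness we use the following NEXPTIME-complete problem [20]. The input consists of a tile set $\mathcal T$, the allowed horizontal and vertical pairs, a tile $t_0$, and an integer $m$ in unary. The question is whether the $2^m\times2^m$ grid can be tiled with $t_0$ at the origin and all adjacent pairs allowed.

*Encoding.* Register $0$ takes values in $A_0=\mathcal T\cup\{\bot\}$. Registers $1,\dots,2m$ take values in $A_i=\{0,1,\bot\}$ and hold the bits of a grid position. Let $A=\prod_iA_i$ and $k=|A|$. A map $\tau$ from positions to tiles has the graph $B_\tau=\{(\tau(p),p)\}\subseteq A$, which contains no vector with an entry $\bot$.

We define a polynomial-size set $\mathcal F$ of coordinatewise maps $f=(f_i)_i:A\to A$. Values not mentioned are sent to $\bot$.

- For each direction, each forbidden pair $(t,t')$ in that direction, and each $j\le m$, there is one map. It sends tile $t$ to $t'$. In the grid coordinate of that direction, it sends 1 to 0 in each of the lowest $j-1$ bits, and 0 to 1 in bit $j$. It leaves all other position registers unchanged.
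- One further map fixes every tile other than $t_0$, and fixes the value 0 in every position register.

By the rule for binary increment,

$$\tau\text{ is a valid tiling}\iff f(B_\tau)\cap B_\tau=\emptyset\text{ for all }f\in\mathcal F.\tag{5}$$

The decision automaton has the states $g,e,\bar e,\mathsf{yes},\mathsf{no}$, and the register states $(i,a)$ with $a\in A_i$. It starts at $g$, with $Z_E=\{\mathsf{yes}\}$ and $Z_D=\{\mathsf{no}\}$. The following pairs of states *clash*:

$$\big((i,a),(i,a')\big)\text{ for }a\ne a',\qquad\big(e,(0,\bot)\big),\qquad(e,\bar e).$$

The events and all their transitions are these.

- $\mathsf{set}_{i,a}$ leads from $g$ to both $g$ and $(i,a)$, and fixes the states of the other registers.
- $\mathsf{pick}$ leads from $g$ to both $g$ and $e$, and fixes $(i,a)$ for $i\ge1$ and $a\ne\bot$.
- Each $f\in\mathcal F$ fixes $g$, sends $(i,a)$ to $(i,f_i(a))$, and sends $e$ to $\bar e$.
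- For each clashing pair $(z,z')$, the event $\mathsf{probe}_{z,z'}$ sends $z$ to $\mathsf{yes}$ and $z'$ to $\mathsf{no}$.

A string reaches at most one state of each register. It reaches $e$ only if it ends in $\mathsf{pick}$, and then it reaches neither $\bar e$ nor a state of register 0. So no string reaches both members of a clashing pair, and $L_E\cap L_D=\emptyset$.

*From a tiling to a separator.* Let $\tau$ be valid. For $y\in A$, let $C(y)$ consist of $g$, the states $(i,y_i)$, and one more state: $e$ if $y\in B_\tau$, and $\bar e$ otherwise. No $C(y)$ contains a clashing pair.

Define a DFA on $A$, with any initial state. The event $\mathsf{set}_{i,a}$ overwrites coordinate $i$, and $f$ sends $y$ to $f(y)$. The event $\mathsf{pick}$ replaces each position entry $\bot$ by 0, and then sets the tile according to $\tau$. For each of these events, all successors of $C(y)$ lie in the set $C$ of the next state. In the case of $f$ this follows from (5).

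Fix two distinct states $y^+$ and $y^-$, and let only $y^+$ accept. The event $\mathsf{probe}_{z,z'}$ sends $y$ to $y^+$ if $z\in C(y)$, and to $y^-$ otherwise. Every string of $L_E\cup L_D$ contains exactly one probe, at its end. Hence this DFA is a separator with $k$ states.

*From a separator to a tiling.* Take a separator with at most $k$ states. For each state $q$, let $C(q)$ be the set of states of the decision automaton that are reached by some string leading to $q$. Because of the probes, no $C(q)$ contains a clashing pair. The successors of $C(q)$ under an event lie in the set $C$ of the next state.

For each $y\in A$, a sequence of $\mathsf{set}$ events leads to a state $q_y$ with all $(i,y_i)$ in $C(q_y)$. These $k$ states are distinct, so there are no others. The register states in $C(q_y)$ are exactly the $(i,y_i)$.

For a position $p$, set the position registers to $p$ and apply $\mathsf{pick}$. The resulting state $q_y$ has position $p$ and contains $e$ in its set $C$. Hence $y_0\ne\bot$, and we define $\tau(p)=y_0$. Thus $e\in C(q_y)$ for every $y\in B_\tau$.

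For such $y$, the event $f$ leads from $q_y$ to $q_{f(y)}$, and $\bar e\in C(q_{f(y)})$. Since $e$ and $\bar e$ clash, $f(y)\notin B_\tau$. By (5), $\tau$ is valid. Lemmas 1 and 2 complete the proof. $\square$

In this construction, a string that reaches $\mathsf{yes}$ or $\mathsf{no}$ reaches no other state. Give these two states the outputs $\{1\}$ and $\{0\}$, and give all other states $\{0,1\}$. The least size of a deterministic output-simulating filter in the sense of [11] is then the least size of a separator. So the problem PFDM-DEC of [11], with its bound in binary, is NEXPTIME-hard.

### B. Estimating the Required Memory

The number $\log\lambda_\alpha$ of memory bits lies between $0$ and $n$. It is hard to say much more.

**Theorem 4.** *For every fixed $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish $\lambda_\alpha\le2^{n^\varepsilon}$ from $\lambda_\alpha\ge2^{n^{1-\varepsilon}}$.*

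*Proof.* Deciding whether DFAs $\mathbf A_0,\dots,\mathbf A_{d-1}$ accept a common string is PSPACE-complete [21]. Let $N$ be their total description size, and assume $d\ge2$. Let $M\ge N$ be an integer chosen below, and put $K=2d^2+1$.

*A family of maps.* Let $h_1,\dots,h_t$ list the maps

$$j\mapsto\big((aj+b)\bmod p\big)\bmod d,$$

where $p$ ranges over the first $K^2\lceil\log M\rceil$ primes that are at least $d$, and $0\le a,b<p$. Then $t=(N\log M)^{O(1)}$.

We claim that every $K$-element set $J\subseteq\{0,\dots,M-1\}$ is mapped onto $\{0,\dots,d-1\}$ by some $h_i$. The product of the positive differences in $J$ is less than $M^{K^2}$. So one of the listed primes divides none of them. For this prime and random $a,b$, the images of the elements of $J$ are pairwise independent. Each takes any given value with probability at least $1/(2d)$. By Chebyshev's inequality and a union bound, some value is missed with probability at most $2d^2/K<1$. This proves the claim.

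*The automaton.* There are $M$ initial states, one for each *track* $j\in\{0,\dots,M-1\}$. Track $j$ first reads a string $w_1\#\cdots w_t\#$. It runs $\mathbf A_{h_i(j)}$ on $w_i$, and stops if that automaton rejects. A track that survives enters the state $(j,0)$ of a ring $\mathbb Z_M\times\{0,1\}$.

The ring has two new events $\rho_0,\rho_1$. The event $\rho_b$ sends $(0,\beta)$ to $(1,b)$, and sends $(j,\beta)$ to $(j+1,\beta)$ for $j\ne0$. Put $Z_E=\{(0,1)\}$ and $Z_D=\{(0,0)\}$. Different tracks always occupy different ring positions, so $L_E\cap L_D=\emptyset$.

Suppose there is a common string $w$. All tracks survive $(w\#)^t$, and $M$ ring events then load an arbitrary bit into each track. Two different loadings are told apart by rotating a track on which they differ to position 0. Hence every separator has at least $2^M$ states.

Suppose there is no common string. Each $w_i$ is rejected by some automaton, so no $h_i$ maps the surviving tracks onto $\{0,\dots,d-1\}$. Fewer than $K$ tracks therefore enter the ring, and at most $(2M+1)^K$ sets of ring states are reachable.

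Before the ring, a nonempty reachable set is determined by the index $i$, the current states of the $d$ automata, and their verdicts on the earlier strings. This gives at most $tN^d2^{dt}$ sets. So the subset construction gives a separator with $2^{(N\log M)^{O(1)}}$ states.

*Parameters.* By Lemmas 1 and 2 there is an absolute constant $C$ such that, with $B=(N\log M)^C$, we have $M\le n\le MB$ in both cases and $\log\lambda_\alpha\le B$ in the second. Take $M=N^{\lceil2C/\varepsilon\rceil}$. For large $N$ we get $B\le n^\varepsilon$ and $M\ge n^{1-\varepsilon}$. $\square$

## VI. Conclusions

For explicitly given systems with a growing event set, we have located the point at which small local controllers stop making localization tractable. If an event has a two-state controller, a small one can be found in polynomial time. If it has a three-state controller, then unless P = NP no polynomial-time algorithm is guaranteed to find any conjunctive implementation. The obstacle is thus not specific to the subset construction or to relative observability. Exact minimization with a binary bound is NEXPTIME-complete, and the number of memory bits is PSPACE-hard to estimate within a factor $n^{1-\varepsilon}$.

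We have not proved that the bound in Theorem 1 can be raised to $2^{n^{\varepsilon}}$ for a fixed $\varepsilon>0$. By Lemma 4, this would follow from a version of Lemma 3 with a polynomial gap. It also remains to identify structural properties of multi-agent plants under which small local controllers can be found efficiently.
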